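# The Size of Two-Label Encodings of the Local Marginal Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

*Local marginal polytopes with three labels encode every rational polytope in linear size. We show that two labels can be exponentially less efficient, even if arbitrary affine projections are allowed. Consider bounding a min-sum problem with $q\ge3$ labels by the least LP value of a fixed list of two-label problems, whose weights depend affinely on the input. Require the bound to be always at least as tight as the standard LP relaxation. On a complete graph with $n$ objects, a single two-label problem then needs size $\Theta(q^n)$, and a list needs total size $(q/2)^n$ up to a factor polynomial in $n$ and $\log q$. On a fixed graph of treedepth $d$, the required size is $\Theta(q^d)$. On the $m\times m$ grid with three labels it is $2^{\Theta(m)}$, already for a suitable Potts problem in which only unary weights vary.*

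## 1. Introduction

The pairwise *min-sum problem* asks for a labeling of the objects of a graph that minimizes a sum of unary and pairwise weights. Its standard LP relaxation replaces the *marginal polytope* $M$ by the larger *local marginal polytope* $\Lambda$ [12]. Průša and Werner [8] proved that three labels make $\Lambda$ universal: any rational polytope arises from a face of a three-label $\Lambda$ of linear size by erasing coordinates and scaling. They contrast this with two labels, where the vertices are half-integral and the relaxation is solved by max-flow.

Half-integrality rules out two labels only because the projection is so restricted. Under general affine maps, two labels are universal too. Every polytope is an image of a simplex, and every simplex is isomorphic to a face of a two-label $\Lambda$. The question is therefore how large a two-label encoding must be. We answer it for $\Lambda$ itself and for all tighter relaxations at once.

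A *binary encoding* of a polytope $Q$ is a representation
$$Q=\operatorname{conv}\bigcup_s\pi_s(F_s),\tag{1}$$
where each $F_s$ is a nonempty face of the two-label local marginal polytope of a nonempty graph $H_s$, and each $\pi_s$ is affine. The pairs $(F_s,\pi_s)$ are its *parts*. Its *size* is the total number of objects and edges of the graphs $H_s$.

For a graph $G$ with $q$ labels, let $b(G,q)$ be the least size of a binary encoding of any $Q$ with $M\subseteq Q\subseteq\Lambda$. Let $b_1(G,q)$ be the least size when only one part is allowed.

**Theorem 1.** *For the complete graph $K_n$ with $n\ge2$ and $q\ge3$,*
$$\tfrac14(q^n-1)\le b_1(K_n,q)\le3q^n,\qquad \tfrac15(q/2)^n\le b(K_n,q)\le(q/2)^n\,n^3\ln q.$$

Thus the naive encodings are essentially optimal. With one part, one lists all labelings. With many parts, one restricts each object to two random labels and repeats.

**Theorem 2.** *For every graph $G$ with $n$ objects and treedepth $d$, and every $q\ge3$,*
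$$\tfrac15\big(q/(6n)\big)^d\le b(G,q)\le b_1(G,q)\le3nq^d.$$

These quantities have an algorithmic meaning. A *linear reduction* is a fixed list of two-label min-sum problems, each of whose weights is either an affine function of the input weights or the constant $\infty$. Its size is the total number of objects and edges. It is *valid* for an input if the least of its LP values lies between the LP value and the true optimum of that input. We show in §5 that $b(G,q)$ is the least size of a linear reduction valid for all finite weights.

An exponential bound holds even for a much smaller set of inputs.

**Theorem 3.** *There is a constant $C$ such that for every $m\ge2C$, some attractive Potts problem with three labels on the $m\times m$ grid has the following property. Every linear reduction valid for all sufficiently small changes of its unary weights has size at least $\frac15(3/2)^{\lfloor m/C\rfloor}$. Size $2^{O(m)}$ suffices for all three-label problems on this grid.*

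The binarization of Schlesinger and Flach [10] is a linear reduction of polynomial size. Shekhovtsov et al. [11] studied its relaxation, which matches the standard one on a subclass of problems. Živný, Cohen and Jeavons [13] and Iwamasa [5] proved that certain functions have no graph-cut representation when each variable is encoded separately. We place no restriction on how labelings are encoded.

Lower bounds on extension complexity [3] cannot give our theorems, because $Q=\Lambda$ has only $O(n^2q^2)$ facets. Closer in spirit are the bounds of Fiorini and Pashkovich [4] for formulations by uncapacitated flows. The closest precedent for Theorem 2 is due to Komarath, Pandey and Rahul [6], who proved that treedepth is the exponent of monotone formula size for homomorphism polynomials. Monotone formulas correspond to series-parallel encodings of the kind used in §4.4. Our bound allows arbitrary graphs $H_s$, non-submodular interactions, and relaxations $Q\ne M$.

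One consequence concerns chains, where the LP relaxation is exact. Shortest paths in acyclic digraphs cannot be expressed by a minimum cut of polynomial size whose capacities are affine in the arc lengths.

## 2. Notation

Let $G=(V,E)$ be a graph with $n=|V|$ objects, and let $K$ be a set of $q$ labels. The polytope $\Lambda(G,q)$ consists of the nonnegative vectors $\mu$ with
$$\sum_{a\in K}\mu_{uv}(a,b)=\mu_v(b),\qquad\sum_{b\in K}\mu_v(b)=1.\tag{2}$$
The first equation is imposed for both orientations of every edge, with $\mu_{uv}(a,b)=\mu_{vu}(b,a)$, and the second for every object. We call $\mu_v$ and $\mu_{uv}$ the *blocks* of $\mu$. Faces are obtained by setting coordinates to zero.

A labeling $\sigma\in K^V$ defines a 0/1 vertex $\delta(\sigma)$ of $\Lambda(G,q)$. The convex hull of these vertices is $M(G,q)$. For a weight vector $g$, let $\mathrm{LP}(g)$ and $\mathrm{OPT}(g)$ be the minima of $\langle g,\mu\rangle$ over $\Lambda$ and $M$, with $0\cdot\infty=0$.

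For two labels, written $0$ and $1$, we use the classical fact that every vertex of $\Lambda(H,2)$ has all its coordinates in $\{0,\frac12,1\}$ [7]. The dimension of $\Lambda(H,2)$ is the number of objects and edges of $H$.

The *treedepth* $\operatorname{td}$ of the empty graph is $0$. For a connected graph it is $1+\min_v\operatorname{td}(G-v)$, and in general it is the maximum over the components. Deleting an object lowers it by at most one. We identify a set of objects with the subgraph it induces.

## 3. Peeling systems

We first extract a small family of sets of labelings from one part of an encoding.

Throughout this section, $H$ has $S$ objects and edges in total, $F$ is a face of $\Lambda(H,2)$, and $\pi\colon F\to\Lambda(G,q)$ is affine. Let $\Omega\subseteq K^V$ be nonempty, with $\delta(\sigma)\in\pi(F)$ for all $\sigma\in\Omega$. Let $W\subseteq V$ be connected, with $|W|\ge2$.

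We assume that $\Omega$ is *spread on $W$*: for every edge $uv$ of $W$ and all labels $a,b$, fewer than $|\Omega|/4$ members of $\Omega$ have $(\sigma_u,\sigma_v)=(a,b)$. The full set $K^V$ is spread exactly when $q\ge3$. This is where the third label enters.

A *down-set* of a family $\mathcal Y$ of sets is a subfamily that contains, with each member, all subsets of that member that belong to $\mathcal Y$. An example is $D_\sigma=\{Y\in\mathcal Y:\sigma\notin Y\}$.

**Lemma 4.** *There are a family $\mathcal Y$ of at most $4S$ nonempty proper subsets of $\Omega$, a vector $w^0$, and vectors $w^Y$ for $Y\in\mathcal Y$, such that*
$$p(D)=w^0+\sum_{Y\in D}w^Y\tag{3}$$
*lies in $\Lambda(W,q)$ for every down-set $D$. Moreover, $p(D_\sigma)=\delta(\sigma|_W)$ for every $\sigma\in\Omega$.*

*Proof.* Let $J$ be the set of coordinates that vanish on all of $F$. Some point of $F$ is positive on all other coordinates. Hence the affine hull $L$ of $F$ is defined by the equations (2) for $H$ together with $\nu_c=0$ for $c\in J$. The map $\pi$ extends to $L$, and all points of $\pi(L)$ satisfy (2) for $G$.

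Since $\delta(\sigma)$ is a vertex of $\Lambda(G,q)$, its preimage in $F$ is a face. For each $\sigma\in\Omega$, choose a vertex $\nu^\sigma$ of this face. It is half-integral.

*Dropping one inequality per edge.* For each edge $ef$ of $H$, one of its four coordinates is positive in $\nu^\sigma$ for at least $|\Omega|/4$ labelings $\sigma$. Choose one such coordinate and call it *heavy*. Heavy coordinates are not in $J$.

Let $uv$ be an edge of $W$. The function $\pi(\nu)_{uv}(a,b)$ is nonnegative on $F$. By Farkas' lemma,
$$\pi(\nu)_{uv}(a,b)=\alpha_0+\sum_c\alpha_c\nu_c\qquad(\nu\in L)$$
with nonnegative coefficients. If $\alpha_c>0$ and $\nu^\sigma_c>0$, then $(\sigma_u,\sigma_v)=(a,b)$. As $\Omega$ is spread, $\alpha_c=0$ for every heavy $c$.

Let $F'$ be the set of points of $L$ whose non-heavy coordinates are nonnegative. We have shown that the pairwise blocks of $\pi(\nu)$ on $W$ are nonnegative for all $\nu\in F'$. Every object of $W$ has a neighbor in $W$, so the unary blocks are nonnegative too. Thus the blocks of $\pi(\nu)$ on $W$ form a point of $\Lambda(W,q)$.

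*Describing $F'$.* The solutions of (2) for $H$ are parametrized by $S$ free variables, which we collect in a vector $z$. For an object $e$, take $\nu_e(1)$. For an edge $ef$ with heavy coordinate $\nu_{ef}(i,j)$, take $t=\nu_{ef}(1-i,1-j)$. The other two non-heavy coordinates of this edge are
$$\nu_e(1-i)-t\quad\text{and}\quad\nu_f(1-j)-t.$$

Call the functions $0$, $1$, $z_k$ and $1-z_k$ *literals*. Every non-heavy coordinate is a difference of two literals. Since $J$ contains no heavy coordinate, $F'$ is defined entirely by inequalities $\lambda\le\lambda'$ between literals. The half-integral parameter vectors $z^\sigma$ of the points $\nu^\sigma$ satisfy them.

*The family.* For a literal $\lambda$, put
$$A_\lambda=\{\sigma\in\Omega:\lambda(z^\sigma)=1\},\qquad B_\lambda=\{\sigma\in\Omega:\lambda(z^\sigma)>0\}.$$
Let $\mathcal Y$ consist of these sets, except $\emptyset$ and $\Omega$. There are $2S$ nonconstant literals, so $|\mathcal Y|\le4S$.

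Given a down-set $D$, define $\varphi$ on $\mathcal Y\cup\{\emptyset,\Omega\}$ to be $0$ on $D\cup\{\emptyset\}$ and $1$ elsewhere. It is monotone under inclusion. Averaging a literal with its complement, as in roof duality [2], give $\lambda$ the value
$$\tfrac14\big(\varphi(A_\lambda)+\varphi(B_\lambda)+2-\varphi(A_{1-\lambda})-\varphi(B_{1-\lambda})\big).\tag{4}$$
The values of $\lambda$ and $1-\lambda$ sum to one, and the constants receive their own values. So (4) defines a vector $z(D)$.

If $\lambda\le\lambda'$ holds at every $z^\sigma$, then $A_\lambda\subseteq A_{\lambda'}$ and $B_\lambda\subseteq B_{\lambda'}$. The reverse inclusions hold for the complementary literals. Hence $\lambda\le\lambda'$ holds at $z(D)$, which therefore represents a point of $F'$.

For $D=D_\sigma$ we have $\varphi(Y)=[\sigma\in Y]$. Half-integrality gives $\varphi(A_\lambda)+\varphi(B_\lambda)=2\lambda(z^\sigma)$, so $z(D_\sigma)=z^\sigma$. Finally, $z(D)$ is affine in the indicator vector of $D$. Applying $\pi$ and keeping the blocks on $W$ gives (3). □

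The lower bounds use just one combinatorial property of this family.

Let $W$ be nonempty and connected, and let $\Omega\subseteq K^V$ be nonempty. A *peeling system* for $(\Omega,W)$ consists of families $\mathcal Y_v$, $v\in W$, of subsets of $\Omega$. Each family contains $\emptyset$ and $\Omega$, and the following rule holds:

> If $u,v\in W$ are equal or adjacent and $Y\in\mathcal Y_u$ is nonempty, then there is $Y'\in\mathcal Y_v$ with $Y'\subsetneq Y$ such that all labelings in $Y\setminus Y'$ agree at $v$.

We call the passage from $Y$ to $Y'$ a *step to $v$*. The *size* of the system is the number of distinct nonempty sets in $\bigcup_v\mathcal Y_v$.

**Lemma 5.** *Under the assumptions of this section, $(\Omega,W)$ has a peeling system of size at most $4S+1$.*

*Proof.* Each $w^Y$ in Lemma 4 is a difference of two points of $\Lambda(W,q)$: apply $p$ to the down-set generated by $Y$, with and without $Y$. So $w^Y$ satisfies the first equation in (2), and each of its blocks sums to $0$.

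Put $w^\Omega=-p(\mathcal Y)$ and then add $\Omega$ to $\mathcal Y$. The vector $w^\Omega$ also satisfies the first equation in (2), and its blocks sum to $-1$. The only new down-set is the whole family, where $p=0$. Thus $p\ge0$ on all down-sets. Define
$$\mathcal Y_v=\{\emptyset\}\cup\{Y\in\mathcal Y:w^Y_v\ne0\}.$$
Each of these families contains $\Omega$.

Let $u,v,Y$ be as in the rule. If $u=v$, replace $u$ by any neighbor of $v$ in $W$. In either case the matrix $w^Y_{uv}$ has a nonzero marginal, so it is nonzero. Its entries sum to $0$ or $-1$, so some entry $w^Y_{uv}(a,b)$ is negative. By the *column* of a vector we shall mean its entries $(a',b)$, $a'\in K$, in the block $uv$.

Put $T=\{\sigma\in Y:\sigma_v\ne b\}$. If $T$ is empty, take $Y'=\emptyset$. Otherwise let
$$D=\bigcup_{\sigma\in T}D_\sigma=\{X\in\mathcal Y:T\not\subseteq X\}.$$
The column of $p(D_\sigma)$ is zero for every $\sigma\in T$. By (3),
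$$p(D_1\cup D_2)+p(D_1\cap D_2)=p(D_1)+p(D_2)$$
for any two down-sets. Since $p\ge0$, the column of $p(D)$ is zero as well.

Choose an inclusion-minimal $Y'\in\mathcal Y$ such that $T\subseteq Y'\subseteq Y$ and $w^{Y'}$ has a nonzero column. One exists because $Y$ qualifies. Consider the down-set $D'=D\cup\{X\in\mathcal Y:X\subseteq Y'\}$. The sets added to $D$ are those between $T$ and $Y'$. By minimality, $p(D')$ and $w^{Y'}$ have the same column.

This column is therefore nonnegative, so $Y'\ne Y$. Its sum $w^{Y'}_v(b)$ is positive, so $Y'\in\mathcal Y_v$. Since $T\subseteq Y'$, every labeling in $Y\setminus Y'$ has label $b$ at $v$. □

## 4. The size of binary encodings

In this section we prove Theorems 1 and 2. We first bound the size of a peeling system from below, using restriction to subsets of $\Omega$.

**Lemma 6.** *Take a peeling system for $(\Omega,W)$, a nonempty connected $W'\subseteq W$, and sets $\emptyset\ne X\subseteq Z\subseteq\Omega$. Suppose each $\mathcal Y_v$, $v\in W'$, has a member between $X$ and $Z$. Then the families of traces*
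$$\{Y\cap X:Y\in\mathcal Y_v,\ Y\subseteq Z\},\qquad v\in W',$$
*form a peeling system for $(X,W')$. The hypothesis always holds for $Z=\Omega$.*

*Proof.* Each new family contains $\emptyset$ and $X$. Given $Y\subseteq Z$ with $Y\cap X\ne\emptyset$, make steps to $v$ until the trace on $X$ first shrinks. This must happen, since the sets decrease strictly until they are empty. All sets visited lie in $Z$. The labelings lost from the trace were removed in a single step, so they agree at $v$. □

### 4.1. Complete graphs

**Lemma 7.** *If $W$ is a clique and the labelings in $\Omega$ agree outside $W$, then every peeling system for $(\Omega,W)$ has size at least $|\Omega|$.*

*Proof.* Take an inclusion-minimal nonempty set $Y$ of the system. A step from $Y$ to any $v\in W$ is possible, and it must lead to $\emptyset$. Hence the labelings in $Y$ agree at every object, so $|Y|=1$.

If $Y\ne\Omega$, restrict the system to $\Omega\setminus Y$ by Lemma 6. This removes one labeling and lowers the size by at least one. Induction completes the proof. □

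### 4.2. General graphs

In a sparse graph, a minimal set need only be constant near one object. We instead walk around the graph until one step removes a substantial fraction of the current set.

**Lemma 8.** *Let $\operatorname{td}(W)\ge d\ge1$, and let the labelings in $\Omega$ agree on a set $R\subseteq V\setminus W$. Then every peeling system for $(\Omega,W)$ has size at least*
$$|\Omega|\,q^{|R|-n}\kappa^d,\qquad\text{where }\kappa=q/(6n).\tag{5}$$

*Proof.* We use induction on $d$ and, for fixed $d$, on $|\Omega|$.

Traverse a spanning tree of $W$ repeatedly. This gives a sequence $v_0,v_1,\dots$ in which successive terms are equal or adjacent, and any $2n$ consecutive terms include all of $W$. Start from $Y_0=\Omega$ and obtain $Y_t\in\mathcal Y_{v_t}$ from $Y_{t-1}$ by a step to $v_t$.

Let $t$ be the first index with $|Y_{t-1}\setminus Y_t|\ge|Y_{t-1}|/(2n)$. It exists because the step that reaches $\emptyset$ qualifies. Put
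$$X=Y_{t-1}\setminus Y_t,\qquad s=\max\{0,t-2n\},\qquad Z=Y_s.$$
At most $2n-1$ steps lead from $Z$ to $Y_{t-1}$, and each removes less than a fraction $1/(2n)$. Therefore
$$|X|\ge\frac1{2n}\Big(1-\frac1{2n}\Big)^{2n-1}|Z|\ge\frac{|Z|}{2en}\ge\frac{|Z|}{6n}.\tag{6}$$

Every $\mathcal Y_v$ has a member between $X$ and $Z$. If $s=0$, it is $\Omega$. Otherwise it is one of the $2n$ sets $Y_s,\dots,Y_{t-1}$. Also, the labelings in $X$ agree on $R\cup\{v_t\}$.

Let $N$ be the number of nonempty sets of the system that lie in $Z$. We claim that
$$N\ge|X|\,q^{|R|+1-n}\kappa^{d-1}.$$
For $d=1$ the right side is at most one, and $Z$ itself is counted. For $d>1$, choose a component $W'$ of $W-v_t$ with $\operatorname{td}(W')\ge d-1$. Lemma 6 gives a peeling system for $(X,W')$ of size at most $N$, and the induction hypothesis proves the claim. By (6),
$$N\ge|Z|\,q^{|R|-n}\kappa^d.$$

If $Z=\Omega$, we are done. Otherwise restrict the original system to $\Omega\setminus Z$. By induction on $|\Omega|$, there are at least $|\Omega\setminus Z|\,q^{|R|-n}\kappa^d$ nonempty traces. They come from sets not contained in $Z$. Adding the two counts gives (5). □

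### 4.3. The lower bounds

Consider a binary encoding of a polytope $Q$ with $M\subseteq Q\subseteq\Lambda$. Each $\delta(\sigma)$ is a vertex of $Q$, so it lies in the image of some part. We say that this part *covers* $\sigma$.

Fix a part $(F,\pi)$ of size $S$ that covers a nonempty set $\Omega_0$ of labelings. Start with $\Omega=\Omega_0$ and $R=\emptyset$. Suppose $G-R$ has an edge $uv$ on which at least a quarter of $\Omega$ takes the same pair of labels. Then keep only those labelings and add $u,v$ to $R$. Repeat as long as possible. At the end,
$$|\Omega|\ge2^{-|R|}|\Omega_0|,\tag{7}$$
the labelings in $\Omega$ agree on $R$, and $\Omega$ is spread on every component of $G-R$.

Labelings with pairwise different labels at some object $v$ give affinely independent points $\delta(\sigma)$. Since $\dim F\le S$,
$$|\{\sigma_v:\sigma\in\Omega\}|\le S+1\qquad(v\in V).\tag{8}$$

*Lower bounds in Theorem 1.* Put $W=V\setminus R$. Then $|\Omega|\le4S+1$, by Lemmas 5 and 7 if $|W|\ge2$, and by (8) otherwise. By (7), the part covers at most $5S\cdot2^n$ labelings. All $q^n$ labelings are covered, so the total size is at least $\frac15(q/2)^n$.

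If there is only one part, then $\Omega_0=K^V$. As $q^2>4$, nothing is discarded, and $q^n\le4S+1$. □

*Lower bound in Theorem 2.* We may assume $\kappa>1$. Put $r=|R|$ and $d'=\max\{0,d-r\}$. We claim that
$$4S+1\ge|\Omega|\,q^{r-n}\kappa^{d'}.$$
For $d'=0$ the right side is at most one. Otherwise choose a component $W$ of $G-R$ with $\operatorname{td}(W)\ge d'$. If $|W|\ge2$, apply Lemmas 5 and 8. If $W=\{v\}$, then $d'=1$ and at least $|\Omega|q^{r+1-n}$ labels occur at $v$, so (8) proves the claim.

Using (7) and $q/2\ge\kappa>1$, we get
$$5S\ge|\Omega_0|\,q^{-n}(q/2)^r\kappa^{d'}\ge|\Omega_0|\,q^{-n}\kappa^d.$$
Summing over the parts proves the bound. □

### 4.4. The upper bounds

Both constructions are standard. The first is the treedepth formula of [6] in polyhedral form. The second is random restriction to two labels, familiar from coloring algorithms [1].

A system of inequalities $z_e\le z_f$ on variables in $[0,1]$ describes a two-label face: put $z_e=\nu_e(1)$ and impose $\nu_{ef}(1,0)=0$. Variables can also be fixed to $0$ or $1$.

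We build such a system recursively. A call receives a connected set $W$, a labeling $\alpha$ of the objects chosen in the enclosing calls, and two variables $z_0,z_q$. Take $K=\{1,\dots,q\}$.

1. Choose $r\in W$, depending only on $W$, with $\operatorname{td}(W-r)=\operatorname{td}(W)-1$.
2. Add $q-1$ new variables with $z_0\le z_1\le\dots\le z_q$, and write $P_r(\alpha,a)=z_a-z_{a-1}$.
3. For each label $a$ and each component of $W-r$, recurse with the labeling $(\alpha,a)$ and the variables $z_{a-1},z_a$.

Start on every component of $G$ with two shared variables fixed to $0$ and $1$.

Let $A(r)$ consist of $r$ and its ancestors in the recursion, so that $|A(r)|\le d$. The constraints say exactly that each $P_r$ is a probability distribution on $K^{A(r)}$ extending that of its parent. Sampling from the roots downward shows that the $P_r$ are marginals of one distribution on $K^V$. Conversely, every distribution on $K^V$ gives a solution.

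Each edge $uv$ of $G$ lies in $A(u)$ or in $A(v)$. So summing entries of the $P_r$ maps the face onto $M(G,q)$. The size is
$$2+(2q-1)\sum_{r\in V}q^{|A(r)|-1}.$$
This is at most $3nq^d$. For $K_n$ it equals $2+(2q-1)(q^n-1)/(q-1)\le3q^n$.

For the remaining bound, choose two labels at each object of $K_n$ independently and uniformly. This defines a face of $\Lambda(K_n,q)$ isomorphic to $\Lambda(K_n,2)$, which contains a given $\delta(\sigma)$ with probability $(2/q)^n$. After $\lceil(q/2)^n n\ln q\rceil$ trials, the expected number of missed labelings is below one. So some choice of that many faces covers all labelings, and their convex hull lies between $M$ and $\Lambda$. Each face has size $n(n+1)/2$, for a total of at most $(q/2)^n n^3\ln q$. This completes the proofs of Theorems 1 and 2.

## 5. Reducing a min-sum problem to two-label problems

A binary encoding of a polytope between $M$ and $\Lambda$ gives a linear reduction of the same size that is valid for all $g$. Enforce each face $F_s$ by infinite weights and minimize $\langle g,\pi_s(\nu)\rangle$. Constant terms can be absorbed into unary weights.

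The next lemma is a converse that needs validity only near one input.

**Lemma 9.** *Let $g^0$ be a finite weight vector with $\mathrm{LP}(g^0)=\mathrm{OPT}(g^0)$, let $\Phi$ be its optimal face in $\Lambda$, and let $\rho$ be a linear map on the space containing $\Lambda$. Suppose a linear reduction is valid for $g^0+\rho^\top c$ for all $c$ near $0$. Then some polytope $Q$ with*
$$\{\rho\,\delta(\sigma):\delta(\sigma)\in\Phi\}\subseteq Q\subseteq\rho(\Phi)$$
*has a binary encoding that uses each graph of the reduction at most once and no other graphs.*

*Proof.* Let $\gamma=\mathrm{LP}(g^0)$. Write the objective of the $s$-th two-label problem as $\langle h_s,\nu\rangle+\langle c,\pi_s(\nu)\rangle$, with $\pi_s$ linear. By validity at $c=0$, the least value of the first term, over all $s$ and $\nu$, is $\gamma$. Let $F_s$ be the face on which this term equals $\gamma$. Discard the empty faces and define $Q$ by (1).

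Fix $c$ and consider the input $g^0+\varepsilon\rho^\top c$. Its LP value, the value of the reduction, and its true optimum are each a minimum of finitely many affine functions of $\varepsilon$. All three equal $\gamma$ at $\varepsilon=0$. Comparing right derivatives gives
$$\min_{\mu\in\Phi}\langle c,\rho\mu\rangle\le\min_{x\in Q}\langle c,x\rangle\le\min_{\delta(\sigma)\in\Phi}\langle c,\rho\,\delta(\sigma)\rangle.$$
This holds for all $c$, so the inclusions follow by separation. □

Take $g^0=0$ and let $\rho$ be the identity. Then the least size of a linear reduction valid for all inputs, or just for all inputs near $0$, is $b(G,q)$. For a single two-label problem it is $b_1(G,q)$.

To prove Theorem 3, we embed $K_n$ in a grid. An *attractive Potts problem* has arbitrary unary weights and pairwise weights $\beta_{uv}[a\ne b]$ with $\beta_{uv}\ge0$. Planar and Potts versions of the universality theorem are known [8, 9]. Here we need a construction that also preserves integer points and has side $O(n)$.

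**Lemma 10.** *There is a constant $C$ such that for $n\ge2$ and $m\ge Cn$, the $m\times m$ grid carries a three-label attractive Potts problem $g^0$ with $\mathrm{LP}(g^0)=\mathrm{OPT}(g^0)=0$ and the following property. A linear map $\rho$, reading only unary coordinates, sends its optimal face into $\Lambda(K_n,3)$. Every vertex of $M(K_n,3)$ is the image of an optimal labeling.*

*Proof.* Let $K=\{0,1,2\}$. We build the objective from nonnegative terms, each a unary term or a Potts term plus unary terms. A point of $\Lambda$ has value zero exactly when it is supported on the zeros of every term.

*Maps between labels.* The term $[k\ne\ell]$ on an edge $uv$ enforces $\mu_u=\mu_v$. For $\{a,b,c\}=K$, the term
$$[k\ne\ell]-\tfrac12[k=a]-[k=c]+\tfrac12[\ell=a]+2[\ell=c]$$
is nonnegative and vanishes exactly at $(k,\ell)=(a,a),(b,b),(c,b)$. It forces $\mu_v$ to be the image of $\mu_u$ under the map that merges $c$ into $b$.

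A path of bounded length made of such edges realizes any map from $K$ onto $\{0,1\}$. First merge two labels, then move the two survivors into place using the free third label.

*Equations.* A *variable* is an object whose label $2$ is excluded by a unary penalty. Its value is $\mu(1)$, and a further penalty can fix it to $0$ or $1$.

Consider an equation $\lambda_0+\lambda_1+\lambda_2=1$, where each $\lambda_a$ is a variable or its complement. Join a new object to the three variables by paths realizing $k\mapsto[k=a]$ or $k\mapsto[k\ne a]$, respectively. This enforces the equation, and each of its 0/1 solutions extends to a labeling of value zero. In particular we can enforce $x+y=z$, and longer sums through partial sums.

*Crossings.* Suppose $x$ is to be copied from west to east, and $y$ from north to south. Put variables $p_{11},p_{01},p_{00},p_{10}$ at the NW, NE, SE and SW corners of a square. On its west, north, east and south sides, impose
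$$x=p_{10}+p_{11},\quad y=p_{11}+p_{01},\quad1-x'=p_{01}+p_{00},\quad1-y'=p_{00}+p_{10}.$$
Inside the square, impose $t=p_{10}+p_{11}$ and $1-t=p_{01}+p_{00}$. This gadget is planar. It forces the four corner variables to sum to one, and hence $x'=x$ and $y'=y$. Every 0/1 pair $(x,y)$ extends to a 0/1 solution with $p_{xy}=1$.

*Layout.* Take an $n\times n$ array of square cells. Copy three variables $x_u(a)$ along row $u$, and three variables $y_v(b)$ along column $v$. In cell $(u,v)$, introduce nine variables $r_{uv}(a,b)$ with
$$\sum_b r_{uv}(a,b)=x_u(a),\qquad\sum_a r_{uv}(a,b)=y_v(b),\qquad\sum_a x_u(a)=1.$$
In diagonal cells also set $r_{uu}(a,b)=0$ for $a\ne b$, which forces $y_u=x_u$. Let $\rho$ read $\mu_u=x_u$ and, for $u<v$, $\mu_{uv}=r_{uv}$. Every solution maps into $\Lambda(K_n,3)$, and every labeling of $K_n$ comes from a 0/1 solution.

Draw each of the two kinds of cell with three terminals at fixed positions on each side, and replace all crossings by the gadget above. This gives two fixed plane graphs. By discretizing the drawings, both are minors of a $C\times C$ grid for some constant $C$, with their terminals at matching boundary positions.

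Represent each object by its connected set of grid objects, joined by equality terms. Join facing terminals of neighboring cells in the same way. Give all unused grid objects and edges weight zero. □

*Proof of Theorem 3.* Apply Lemma 10 with $n=\lfloor m/C\rfloor$. The perturbations $\rho^\top c$ change only unary weights. By Lemma 9, a reduction valid for them yields a binary encoding of a polytope between $M(K_n,3)$ and $\Lambda(K_n,3)$. Theorem 1 gives the lower bound.

Deleting the middle row and column recursively shows that the grid has treedepth at most $4m$. Theorem 2 gives the upper bound. □

## 6. Consequences

The three labels in the universality theorem of [8] cannot be lowered to two by allowing arbitrary affine maps and polynomial size. The polytope $\Lambda(K_n,3)$ is described by $O(n^2)$ constraints with coefficients in $\{-1,0,1\}$. Yet any two-label local marginal polytope with a face projecting onto it has at least $(3^n-1)/4$ objects and edges.

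The gap between binarized relaxations [10, 11] and the standard LP is therefore not due to a poor choice of binarization. On complete graphs and on grids, no linear reduction of polynomial size closes it. By Theorem 3, this remains true if the reduction may depend on the pairwise weights in any way, provided it is affine in the unary weights.

Submodular functions of higher order do not help. Suppose $f_g$ is a real-valued set function on $N$ elements that depends affinely on $g$. Suppose also that, for $g$ near $0$, it is submodular and its minimum lies between $\mathrm{LP}(g)$ and $\mathrm{OPT}(g)$. The minimizers of $f_0$ form a lattice of sets. On this lattice $f_{-g}=-f_g$, so $f_g$ is modular there and hence affine in the indicator vector. The convex hull of the lattice is cut out of the unit cube by constraints $z_e\le z_f$, $z_e=0$ and $z_e=1$. The proof of Lemma 9 now gives a one-part encoding of size at most $N^2$, so $N^2\ge b_1(G,q)$.

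Theorem 2 also separates two classical polynomial-time problems. A chain of $n$ objects has treedepth $\lceil\log_2(n+1)\rceil$. With $q=n^2$ labels, its min-sum problem is a shortest-path problem in a layered digraph with $O(n^5)$ arcs, and both $b$ and $b_1$ are $n^{\Theta(\log n)}$. A minimum cut is a two-label problem with an exact LP relaxation. Hence a fixed network needs size $n^{\Omega(\log n)}$ if its capacities are affine in the arc lengths and its minimum cut equals the shortest path length up to an affine offset. All source-to-sink paths have equally many arcs, so this holds even if the lengths are confined to a neighborhood of $1$.

These are bounds on the size of formulations, and they do not bound running time. They do not cover adaptive sequences of max-flow computations, or reductions that only approximate the LP bound. We leave open how the size depends on a permitted error, and whether $b(G,3)\ge2^{\Omega(\operatorname{td}(G))}$ for all graphs.

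## References

[1] R. Beigel and D. Eppstein. 3-coloring in time $O(1.3289^n)$. *Journal of Algorithms*, 54(2):168–204, 2005.

[2] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

[3] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[4] S. Fiorini and K. Pashkovich. Uncapacitated flow-based extended formulations. arXiv:1306.3119, 2013.

[5] Y. Iwamasa. On a general framework for network representability in discrete optimization. arXiv:1609.03137, 2016.

[6] B. Komarath, A. Pandey, and C. S. Rahul. Graph homomorphism polynomials: Algorithms and complexity. arXiv:2011.04778, 2020.

[7] M. Padberg. The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

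[8] D. Průša and T. Werner. Universality of the local marginal polytope. In *CVPR*, 2013. Extended version in *IEEE Trans. Pattern Analysis and Machine Intelligence*, 37(4), 2015.

[9] D. Průša and T. Werner. LP relaxation of the Potts labeling problem is as hard as any linear program. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 39(7), 2017.

[10] D. Schlesinger and B. Flach. Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden, 2006.

[11] A. Shekhovtsov, V. Kolmogorov, P. Kohli, V. Hlaváč, C. Rother, and P. Torr. LP-relaxation of binarized energy minimization. Research report CTU–CMP–2007–27, Czech Technical University, 2008.

[12] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2):1–305, 2008.

[13] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157(15):3347–3358, 2009.
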